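\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{\bf Goldreich's function with an XOR-type predicate is onto and almost regular up to the XORSAT threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that the number of pre-images under Goldreich's one-way function candidate can concentrate for all outputs at once. Let the predicate be the XOR of $\ell\ge3$ of its inputs with an arbitrary function of the others, and let $f:\{0,1\}^n\to\{0,1\}^m$ be built from a random hypergraph with $m/n\to\alpha$. If $\alpha$ is below the $\ell$-XORSAT threshold $\alpha_\ell$, then with high probability \emph{every} $y\in\{0,1\}^m$ has $(1\pm e^{-\Omega(n)})2^{n-m}$ pre-images. In particular $f$ is onto. For the predicate $u_1\oplus u_2\oplus u_3\oplus u_4u_5$, this covers all rates below $0.917$. The value $\alpha_\ell$ is optimal for this class of predicates, even if the affine ones are excluded. For the same class, we show that at every rate no pre-image set exceeds the kernel of the linear part by more than a subexponential factor, and that uniform concentration fails at large rates unless the predicate is affine.
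\end{abstract}

\section{Introduction}

This paper studies the number of pre-images under Goldreich's function when the output is chosen by an adversary who has seen the hypergraph.

Goldreich's one-way function candidate \cite{Go} applies a fixed predicate to $m$ tuples of the $n$ input bits. Inverting it is a planted constraint satisfaction problem (CSP), which has two sources of randomness: the hypergraph and the planted solution. For planted CSPs satisfying a convexity hypothesis, Abbe and Montanari \cite{AM} proved that the normalized logarithm of the number of solutions converges once it is \emph{averaged} over the planting. Abbe and Edwards \cite{AE} removed the average, for planted $k$-SAT and for some predicates in Goldreich's function, so that their statement concerns \emph{most} planted solutions. Much finer results are available for a typical instance. Under symmetry and balance assumptions, Coja-Oghlan, Kapetanopoulos and M\"uller \cite{CKM} found the limit law of the number of solutions of a random CSP below condensation.

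We ask whether ``most'' can be replaced by ``all''. Does a typical hypergraph give every planted solution nearly the same number of companions? Does it make every string an output? For a linear predicate these are questions about rank. For a nonlinear predicate, they ask that $2^m$ different CSPs on one hypergraph be simultaneously satisfiable, with nearly equal numbers of solutions.

Pre-image sizes have also been studied for cryptographic reasons. Cook, Etesami, Miller and Trevisan \cite{CEMT} bound the expected size at $m=n$, for predicates that are random or linear in many inputs. Bogdanov and Rosen \cite{BR} prove that certain variants of the function with logarithmic locality are almost regular, and use this for hardness amplification. Adversarial negations in random $k$-SAT were examined with the cavity method by Castellana and Zdeborov\'a \cite{CZ}. The statements closest in form to ours concern hashing: a uniformly random linear map sends a fixed large set onto its range \cite{ADMPT}, and with nearly equal loads \cite{DD}; see also \cite{PB,JKZ}. Those maps are dense, whereas each of our output bits reads a constant number of inputs.

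The standard arguments stop well short of an answer. A union bound over the outputs fails, because a fixed nonconstant string has no pre-image with at least inverse polynomial probability (two edges may coincide). Counting the bad outputs by Chebyshev's inequality stops at rate $1/2$, even for a uniformly random function. Solving the equations one at a time, each for a fresh variable that it contains linearly, requires the linear part to have an empty $2$-core. That fails above a rate which tends to $0$ as the linear part grows.

We answer both questions for the predicates
\[
\chi(u)=u_1\oplus\dots\oplus u_\ell\oplus Q(u_{\ell+1},\dots,u_k),\qquad \ell\ge3,
\]
with $Q$ arbitrary, at all rates below the $\ell$-XORSAT threshold $\alpha_\ell$. With high probability,
\[
|f^{-1}(y)|=(1\pm e^{-\Omega(n)})\,2^{n-m}\qquad\text{for every }y\in\{0,1\}^m .
\]
Here $\alpha_3\approx0.918$, $\alpha_4\approx0.977$, $\alpha_5\approx0.992$, and $\alpha_\ell\to1$. No larger threshold works for all non-affine $Q$. The class contains the XOR-AND predicate of \cite{MST} and the XOR-MAJ predicates of \cite{AL} with at least three XORed inputs. All its members are balanced and uncorrelated with any one or two inputs, so the attack of Bogdanov and Qiao \cite{BQ} does not apply to them. These are the balance conditions whose compatibility with concentration is asked about in \cite{AE}. We make no claim about computational hardness.

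The proof does not estimate the probability that a given output is missed. We prove only upper bounds, with a subexponential loss, but we prove them for a version of the count with complex weights. Analyticity then turns them into a two-sided estimate with an exponentially small error.

\section{Models}

\subsection{Goldreich's function and predicates with linear inputs}

We identify $\{0,1\}$ with $\F_2$. Fix $k\ge3$ and a predicate $\chi:\F_2^k\to\F_2$. Let $m=m(n)$ satisfy $m/n\to\alpha>0$; we call $\alpha$ the \emph{rate}. Draw $m$ edges independently, each a uniformly random ordered $k$-tuple of distinct variables from $[n]$. We index the edges by $e\in[m]$, and call the $k$ positions of an edge its \emph{slots}. Writing $x[e]$ for the values that $x\in\F_2^n$ gives to the slots of $e$, put
\[
f(x)_e=\chi(x[e]),\qquad Z(y)=|f^{-1}(y)|\quad(y\in\F_2^m).
\]
An event holds \emph{with high probability} (w.h.p.) if its probability over the edges tends to $1$. Constants may depend on $\chi$ and $\alpha$. Our results carry over to the binomial model of \cite{AE} by conditioning on the number of edges, since w.h.p.\ no edge is repeated.

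We say that $\chi$ \emph{has $\ell$ linear inputs} if, after reordering the inputs,
\begin{equation}\label{eq:pred}
\chi(u)=u_1\oplus\dots\oplus u_\ell\oplus Q(u_{\ell+1},\dots,u_k)
\end{equation}
for some function $Q$. We do not require $\ell$ to be maximal. The first $\ell$ slots of an edge are its \emph{linear} slots.

For $M\subseteq[m]$, let $V(M)$ be the set of variables that occur in the edges of $M$. We call $M$ a \emph{matching} if $|V(M)|=k|M|$.

\subsection{The XORSAT system arising from the linear inputs}

For a predicate as in \eqref{eq:pred} we have
\[
f(x)=Ax+g(x),
\]
where row $e$ of the $m\times n$ matrix $A$ marks the variables in the linear slots of $e$, and $g$ collects the values of $Q$. Thus $A$ is a random $\ell$-XORSAT matrix: its rows are independent uniform vectors of weight $\ell$. We write $A[M,U]$ for the submatrix with rows $M$ and columns $U$.

It helps to make $A$ and $g$ independent. In the \emph{split model}, each edge consists of a uniform tuple of $\ell$ distinct variables followed by an independent uniform tuple of $k-\ell$ distinct variables. The two tuples are disjoint in every edge with probability $(1-O(1/n))^m=\Omega(1)$, and conditioning on this gives the original model. Hence whatever holds w.h.p.\ in the split model holds w.h.p.\ in the original one. We work in the split model throughout Section \ref{sec:proofs} and Appendix \ref{sec:cont}.

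For $j\ge3$, let $\rho$ be the largest solution in $[0,1]$ of $\rho=1-\exp(-j\alpha\rho^{j-1})$, and set
\[
\Delta_j(\alpha)=\rho-j\alpha\rho^{j-1}+(j-1)\alpha\rho^j,\qquad
\alpha_j=\inf\{\alpha>0:\Delta_j(\alpha)<0\}.
\]
The number $\alpha_j<1$ is the $j$-XORSAT threshold \cite{DM,DGMMPR,PS}. Let $\phi_j(\alpha)=1-\alpha$ for $\alpha\le\alpha_j$, and $\phi_j(\alpha)=1-\alpha-\Delta_j(\alpha)$ for $\alpha>\alpha_j$.

\section{Overview of results}

\subsection{Concentration of the number of pre-images for every output}

The main theorem says that, below the threshold for $A$ to have full rank, the nonlinear part changes each pre-image count by only an exponentially small fraction.

\begin{theorem}\label{thm:main}
Let $\chi$ have $\ell\ge3$ linear inputs and let $0<\alpha<\alpha_\ell$. There is $c>0$ such that w.h.p.
\[
\max_{y\in\F_2^m}\left|\frac{Z(y)}{2^{n-m}}-1\right|\le e^{-cn}.
\]
In particular, w.h.p.\ $f$ is onto and $\frac1n\log_2Z(f(x))=1-\alpha+o(1)$ uniformly over all planted solutions $x$.
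\end{theorem}

We rely on the following facts about XORSAT; see also \cite{CFP} for the rank formula.

\begin{theorem}[{\cite[Section 1]{ACGM}}]\label{thm:xor}
Let $j\ge3$, and let $B$ be a random $m\times n$ $j$-XORSAT matrix with $m/n\to\alpha$.
\begin{enumerate}
\item If $\alpha<\alpha_j$, then w.h.p.\ $B$ has rank $m$.
\item $\frac1n\dim\ker B\to\phi_j(\alpha)$ in probability.
\item If $\alpha>\alpha_j$, then $\Delta_j(\alpha)<0$, and w.h.p.\ the $2$-core of the hypergraph of $B$ has $|\Delta_j(\alpha)|n+o(n)$ more edges than vertices.
\end{enumerate}
\end{theorem}

In \cite{ACGM} the number of rows is Poisson. The form above follows because full row rank and the core are monotone in the set of rows, and one row changes the rank by at most $1$.

On the way to Theorem \ref{thm:main} we bound a weighted count. Put $s^y_e(x)=(-1)^{f(x)_e+y_e}$. Given a partition $[m]=M_0\cup M_1\cup\dots\cup M_K$, define
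\begin{equation}\label{eq:P}
P_y(z_1,\dots,z_K)=\E_x\Big[\prod_{e\in M_0}\big(1+s^y_e(x)\big)\prod_{i=1}^K\prod_{e\in M_i}\big(1+z_is^y_e(x)\big)\Big],
\end{equation}
where $x$ is uniform on $\F_2^n$. Then $P_y(1,\dots,1)=Z(y)/2^{n-m}$.

\begin{lemma}\label{lem:coef}
Let $\chi$ be non-affine with $\ell\ge3$ linear inputs, and let $0<\alpha<\alpha_\ell$ and $0<\delta<1$. There are constants $K$ and $R>1$, and a sequence $\Lambda=2^{O(n/\log n)}$, such that w.h.p.\ some partition with $|M_0|\le\delta n$ has the following property. For every $y$, every $i\in[K]$, every $d\ge0$, and all values $z_j\in[-1,1]$ for $j\ne i$, the coefficient of $z_i^d$ in $P_y$ has modulus at most $\Lambda^2R^{-d}$.
\end{lemma}

We prove Lemma \ref{lem:coef} in Section \ref{sec:proofs}, and derive Theorem \ref{thm:main} from it in Appendix \ref{sec:cont}.

\subsection{The number of pre-images above the threshold}

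The upper bound survives at all rates, including Goldreich's original choice $m=n$.

\begin{theorem}\label{thm:upper}
Let $\chi$ have $\ell\ge3$ linear inputs and let $\alpha>0$. Then w.h.p.
\[
\max_yZ(y)\le2^{O(n/\log n)}\,|\ker A|=2^{(\phi_\ell(\alpha)+o(1))n}.
\]
\end{theorem}

Unlike the bound in \cite{CEMT}, this controls the largest pre-image set. The exponent is attained when $Q=0$. Our last theorem, proved in Appendix \ref{sec:limits}, marks the limits of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:limits}\leavevmode
\begin{enumerate}
\item For any predicate of arity $k\ge3$ and any $\alpha>\alpha_k$, w.h.p.\ the image of $f$ has size at most $2^{m-\Omega(n)}$.
\item Let $\ell\ge3$ and $\alpha>\alpha_\ell$. For all large enough $r$, the same holds for the predicate \eqref{eq:pred} in which $Q$ is the AND of $r$ inputs.
\item Let $\chi$ be non-affine with at least three linear inputs. For all large enough $\alpha$, w.h.p.\ there are inputs $x,x'$ with $Z(f(x))\ge e^{\Omega(n)}Z(f(x'))$.
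\end{enumerate}
\end{theorem}

For example, with the predicate $u_1\oplus u_2\oplus u_3\oplus u_4u_5$, w.h.p.\ the function is onto at rates below $0.917$ and misses almost every string at rates above $0.993$.

\section{An overview of the proofs}\label{sec:proofs}

This section contains the full proof of Lemma \ref{lem:coef}. We split almost all edges into a bounded number of matchings. For each matching, we show that the solutions of the remaining equations put at most $\Lambda$ times the uniform weight on any assignment of its variables. We then use the randomness in how these variables are grouped into edges to insert the complex weights.

Throughout, $n$ is large, $p$ is the largest even integer not exceeding $\frac12\log_2n$, and $\Lambda=2^{6n/p}$. Note that
\begin{equation}\label{eq:p}
(n+1)^{2^p}\le2^n\qquad\text{and}\qquad\Lambda^{-p}=2^{-6n}.
\end{equation}

\subsection{Two moment inequalities}

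Both inequalities sort tuples of vectors into orbits under permutations of the coordinates, and use the fact that there are few orbits. This is the method of types, and randomly permuting a fixed code is a familiar device in coding theory \cite{SF}. High moments are used to bound the loads of dense linear hash functions in \cite{PB}.

\begin{lemma}\label{lem:kernel}
Let $B$ be a random matrix over $\F_2$ with $N\le n$ columns, whose law is invariant under permutations of the columns. Let $g_0$ be any fixed map on $\F_2^N$ with the same codomain as $B$, and let $Z_0(y)=|\{x:Bx+g_0(x)=y\}|$. Then
\[
\E\Big[|\ker B|^{1-p}\sum_yZ_0(y)^p\Big]\le2^N(N+1)^{2^{p-1}}.
\]
Consequently $\max_yZ_0(y)\le\Lambda|\ker B|$, except with probability at most $2^{-4n}$.
\end{lemma}

\begin{proof}
For $x\in\F_2^N$ and an $N\times(p-1)$ matrix $D$ with columns $d_j$, let $b(x,D)$ be the matrix with columns $g_0(x+d_j)+g_0(x)$. The points $x,x+d_1,\dots,x+d_{p-1}$ have the same image exactly when $BD=b(x,D)$. So the expectation equals $\sum_{x,D}w(D,b(x,D))$, where
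\[
w(D,b)=\E\big[|\ker B|^{1-p}\,\one\{BD=b\}\big].
\]
Fix $b$. The equation $BD=b$ has at most $|\ker B|^{p-1}$ solutions $D$, so $\sum_Dw(D,b)\le1$. By invariance, $w(\cdot,b)$ is constant on the orbit $\mathcal O(D)$ of $D$ under permutations of its rows. Hence $w(D,b)\le1/|\mathcal O(D)|$, whatever $b$ is.

The sum over $x$ and $D$ is therefore at most $2^N$ times the number of orbits. An orbit is determined by how often each of the $2^{p-1}$ possible rows occurs, which gives the inequality. If some $Z_0(y)$ exceeds $\Lambda|\ker B|$, then the quantity inside the expectation exceeds $\Lambda^p$. Markov's inequality and \eqref{eq:p} give the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition on $g$, apply Lemma \ref{lem:kernel} with $B=A$, and use part 2 of Theorem \ref{thm:xor}.
\end{proof}

The second inequality is the only step in the proof of Lemma \ref{lem:coef} that uses nonlinearity. It is what allows $R$ to exceed $1$.

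\begin{lemma}\label{lem:match}
Let $\chi$ be non-affine with at least two linear inputs. There is $R=R(\chi)>1$ such that the following holds. Let $U$ be a set of size $kt$, let $h:\F_2^U\to[0,1]$, and let $\zeta_1,\dots,\zeta_t$ be complex numbers of modulus at most $R$. Let $\sigma=(\sigma_1,\dots,\sigma_t)$ be a uniformly random arrangement of $U$ into $t$ disjoint ordered $k$-tuples, and put
\[
W=\E_{u\in\F_2^U}\Big[h(u)\prod_{e=1}^t\big(1+\zeta_e(-1)^{\chi(u[\sigma_e])}\big)\Big].
\]
Then $\E_\sigma|W|^p\le(kt+1)^{2^p}$.
\end{lemma}

\begin{proof}
\emph{One edge.} As a multilinear polynomial over $\F_2$, the predicate has a monomial containing two inputs $i\ne i'$, neither of them linear. Let $I\subset[k]$ consist of $i$ and one linear input, and let $J=[k]\setminus I$. Let $S:L^2(\F_2^J)\to L^2(\F_2^I)$ be the operator with kernel $(-1)^{\chi}$, where both spaces are complex and carry the uniform probability measure.

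The Hilbert--Schmidt norm of $S$ is $1$. If $S$ had rank one, then $\chi$ would be a function of $u_I$ plus a function of $u_J$, and no monomial could contain both $i$ and $i'$. So $S$ has rank at least two, and $\|S\|<1$. Put $R=1/\|S\|$.

Both $I$ and $J$ contain a linear input. Hence $S$ annihilates the constants, and its range is orthogonal to the constants. The operator with kernel $1+\zeta(-1)^\chi$ thus sends a constant to the same constant, and acts as $\zeta S$ on functions of mean zero. For $|\zeta|\le R$ its norm is $1$, and so is the norm of a tensor product of $p$ such operators.

Let $u^1,\dots,u^p$ be independent and uniform on $\F_2^k$, and write $\mathbf u_a=(u^1_a,\dots,u^p_a)$. For any $\psi:\F_2^p\to\mathbb C$ with $|\psi|\equiv1$, the functions $\prod_{a\in I}\psi(\mathbf u_a)$ and $\prod_{a\in J}\psi(\mathbf u_a)$ have norm $1$. Therefore
\begin{equation}\label{eq:edge}
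\Big|\E\Big[\prod_{a=1}^k\psi(\mathbf u_a)\prod_{j=1}^p\big(1+\zeta^{(j)}(-1)^{\chi(u^j)}\big)\Big]\Big|\le1
\qquad\text{whenever all }|\zeta^{(j)}|\le R.
\end{equation}

\emph{The matching.} Now let $\mathbf u=(u^1,\dots,u^p)$ be uniform on $(\F_2^U)^p$. Put $\zeta_e^{(j)}=\zeta_e$ for odd $j$ and $\zeta_e^{(j)}=\overline{\zeta_e}$ for even $j$. Then
\[
|W|^p=\E_{\mathbf u}\Big[\Phi_\sigma(\mathbf u)\prod_{j=1}^ph(u^j)\Big],\qquad
\Phi_\sigma(\mathbf u)=\prod_{e=1}^t\prod_{j=1}^p\big(1+\zeta_e^{(j)}(-1)^{\chi(u^j[\sigma_e])}\big).
\]
Fix one arrangement $\tau$. The number $\E_\sigma\Phi_\sigma(\mathbf u)$ is the average of $\Phi_\tau$ over the orbit of $\mathbf u$ under permutations of $U$. Since $0\le h\le1$, it follows that
\begin{equation}\label{eq:orbits}
\E_\sigma|W|^p\le\sum_{\mathcal O}\big|\E_{\mathbf u}[\one_{\mathcal O}(\mathbf u)\Phi_\tau(\mathbf u)]\big|,
\end{equation}
where the sum runs over the orbits.

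An orbit $\mathcal O$ is specified by the numbers $N_\omega=|\{v\in U:\mathbf u_v=\omega\}|$ for $\omega\in\F_2^p$, so there are at most $(kt+1)^{2^p}$ orbits. If the values $\psi(\omega)$ are independent and uniform on the unit circle, then
\[
\one_{\mathcal O}(\mathbf u)=\E_\psi\Big[\prod_\omega\psi(\omega)^{-N_\omega}\prod_{v\in U}\psi(\mathbf u_v)\Big].
\]
For fixed $\psi$, the expectation $\E_{\mathbf u}[\Phi_\tau(\mathbf u)\prod_v\psi(\mathbf u_v)]$ factors over the disjoint tuples of $\tau$. Each factor has modulus at most $1$ by \eqref{eq:edge}. So every term of \eqref{eq:orbits} is at most $1$.
\end{proof}

\subsection{Splitting the edges into matchings}

We need matchings whose removal, together with all of their variables, leaves a matrix of full row rank. The argument tracks the variables that become frozen when a few others are pinned, a viewpoint used in \cite{ACGM}.

\begin{lemma}\label{lem:split}
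Let $\ell\ge3$, $0<\alpha<\alpha_\ell$ and $0<\delta<1$. There is a constant $K$ such that w.h.p.\ there is a partition $[m]=M_0\cup\dots\cup M_K$ with $|M_0|\le\delta n$, in which each $M\in\{M_1,\dots,M_K\}$ is a matching satisfying
\begin{equation}\label{eq:free}
\dim\ker A[M^c,V(M)^c]=n-m-(k-1)|M|.
\end{equation}
\end{lemma}

\begin{proof}
By Theorem \ref{thm:xor}, w.h.p.\ $A$ has rank $m$. Let $C=\ker A$. For a subspace $L\subseteq\F_2^n$ and a set $V\subseteq[n]$, let $L|_V$ be the projection of $L$ to the coordinates in $V$, and let
\[
\cl_L(V)=\{v\in[n]:\ x_v=0\text{ for all }x\in L\text{ with }x_V=0\}.
\]
Adding a variable $v$ to $V$ raises $\dim L|_V$ by one if $v\notin\cl_L(V)$. On the other hand, $\dim L|_{\cl_L(V)}=\dim L|_V\le|V|$. Choose $\varepsilon>0$ with $\alpha+\varepsilon<\alpha_\ell$, and put
\[
\beta=\delta/(3k),\qquad\gamma=\varepsilon\beta^\ell/2,\qquad K=\lceil2k/\gamma\rceil .
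\]

\emph{Step 1: w.h.p.\ every $V$ with $|V|\le\gamma n$ has $|\cl_C(V)|\le\beta n$.}
Append $\lfloor\varepsilon n\rfloor$ independent rows of weight $\ell$ to $A$. By Theorem \ref{thm:xor}, w.h.p.\ the enlarged matrix has full row rank. Suppose that $A$ has a set $V$ violating the claim, and choose one such set as a function of $A$. The number of new rows supported in $\cl_C(V)$ is binomial with mean at least $(2-o(1))\gamma n$, so w.h.p.\ it exceeds $\gamma n$. As linear forms on $C$, these rows factor through $C|_{\cl_C(V)}$, which has dimension at most $\gamma n$. Some nontrivial combination of them therefore vanishes on $C$, and so lies in the row space of $A$. Then the enlarged matrix does not have full row rank. Hence a violating set exists with probability $o(1)$.

\emph{Step 2: a small batch of edges has nearly maximal dimension.}
For $M\subseteq[m]$ put $r(M)=\dim C|_{V(M)}$. Cut $[m]$ into $K$ intervals whose lengths differ by at most $1$. Let $E$ be one of them and let $t=|E|$, so that $kt\le\gamma n$ and $t\to\infty$. We claim that w.h.p.
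\begin{equation}\label{eq:batch}
r(E)\ge(k-1)t-3\beta kt.
\end{equation}
Let $C'=\ker A[E^c,[n]]$. Since $C'\supseteq C$, we have $\cl_{C'}(V)\subseteq\cl_C(V)$ for all $V$, so w.h.p.\ the conclusion of Step 1 holds for $C'$. That event depends only on the edges outside $E$. Condition on these edges, and reveal the $kt$ slots of $E$ one at a time.

Each slot is uniform on a set of at least $n-k$ variables. It therefore lands in the $C'$-closure of the earlier slots with conditional probability at most $2\beta$. By comparison with a binomial variable, w.h.p.\ at most $3\beta kt$ slots do so, and then $\dim C'|_{V(E)}\ge kt-3\beta kt$. The space $C|_{V(E)}$ is cut out of $C'|_{V(E)}$ by the $t$ rows in $E$, which proves \eqref{eq:batch}.

\emph{Step 3: pruning.}
Assume that $A$ has rank $m$ and that \eqref{eq:batch} holds for all $K$ intervals. The rows in a set $M$ are independent linear relations on $C|_{V(M)}$, so
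\[
r(M)\le|V(M)|-|M|\le(k-1)|M|.
\]
Call $M$ \emph{free} if $r(M)=(k-1)|M|$. A free set is a matching. It also satisfies \eqref{eq:free}, because the kernel there is isomorphic to $\{x\in C:x_{V(M)}=0\}$, which has dimension $n-m-r(M)$.

Let $M$ be a maximal free subset of the interval $E$. For $e\in E\setminus M$, maximality gives $r(M\cup\{e\})\le r(M)+k-2$. Since $r$ is the dimension of a span of coordinate forms on $C$,
\[
r(E)\le r(M)+(k-2)|E\setminus M|=(k-1)t-|E\setminus M|.
\]
So $|E\setminus M|\le3\beta kt$ by \eqref{eq:batch}. Let $M_1,\dots,M_K$ be the free sets obtained from the $K$ intervals, and let $M_0$ hold the remaining edges. Then $|M_0|\le3\beta km\le\delta n$.
\end{proof}

\subsection{A bound on the weighted count}

\begin{proof}[Proof of Lemma \ref{lem:coef}]
Take $R$ from Lemma \ref{lem:match}, and take $K$ and the partition from Lemma \ref{lem:split}. The partition depends on the edges, so we prove two estimates that hold for all sets $M$ at once. Note that $m\le n$.

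First, w.h.p., for all $M\subseteq[m]$, $U\subseteq[n]$, $\xi\in\F_2^U$ and $y\in\F_2^m$,
\begin{equation}\label{eq:first}
\big|\{x:\ x_U=\xi,\ f(x)_e=y_e\text{ for all }e\notin M\}\big|\le\Lambda\,\big|\ker A[M^c,U^c]\big|.
\end{equation}
To see this, fix $(M,U,\xi)$ and condition on $g$ and on the columns of $A$ in $U$. On the subcube $x_U=\xi$, the outputs outside $M$ equal $A[M^c,U^c]\,x_{U^c}$ plus a fixed function of $x_{U^c}$. The conditional law of $A[M^c,U^c]$ is invariant under permutations of its columns. By Lemma \ref{lem:kernel}, the probability that \eqref{eq:first} fails for some $y$ is at most $2^{-4n}$. There are at most $2^m3^n\le6^n$ triples $(M,U,\xi)$.

For the second estimate, define
\begin{align*}
h_{M,y}(\xi)&=\E_x\Big[\prod_{e\notin M}\big(1+s_e^y(x)\big)\ \Big|\ x_{V(M)}=\xi\Big],\\
W_{M,y}(z)&=\E_x\Big[\prod_{e\notin M}\big(1+s_e^y(x)\big)\prod_{e\in M}\big(1+zs_e^y(x)\big)\Big],
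\end{align*}
and let $\Theta=\{z\in\mathbb C:z^{m+1}=R^{m+1}\}$. Then w.h.p., for every matching $M$, every $y$ and every $z\in\Theta$,
\begin{equation}\label{eq:second}
|W_{M,y}(z)|\le\Lambda\max_\xi h_{M,y}(\xi).
\end{equation}
Indeed, fix $(M,y,z)$. Condition on the edges outside $M$, on the event that $M$ is a matching, and on the set $U=V(M)$. This determines the nonnegative function $h_{M,y}$, while the edges of $M$ form a uniformly random arrangement of $U$. If $h_{M,y}$ vanishes identically, so does $W_{M,y}$. Otherwise apply Lemma \ref{lem:match} with $h=h_{M,y}/\max h_{M,y}$ and $\zeta_e=(-1)^{y_e}z$. By Markov's inequality and \eqref{eq:p}, the bound \eqref{eq:second} fails with probability at most $2^{-5n}$. There are at most $4^m(m+1)$ triples $(M,y,z)$.

Now let $M=M_i$ with $i\ge1$. By \eqref{eq:first} and \eqref{eq:free},
\[
h_{M,y}(\xi)\le2^{m-|M|}\cdot2^{-(n-k|M|)}\cdot\Lambda\,2^{n-m-(k-1)|M|}=\Lambda .
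\]
Hence $|W_{M,y}|\le\Lambda^2$ on $\Theta$. The polynomial $W_{M,y}$ has degree at most $m$, so for $d\le m$ its coefficient of $z^d$ is the average of $z^{-d}W_{M,y}(z)$ over $\Theta$. This has modulus at most $\Lambda^2R^{-d}$.

Finally, for $z_j\in[-1,1]$ and $s=\pm1$ we have
\[
1+z_js=\tfrac{1+z_j}2(1+s)+\tfrac{1-z_j}2(1-s),
\]
and changing the sign of $s_e^y$ amounts to flipping $y_e$. So when $z_j\in[-1,1]$ for all $j\ne i$, the polynomial $z_i\mapsto P_y(z_1,\dots,z_K)$ is a convex combination of the polynomials $W_{M_i,y'}$ with $y'\in\F_2^m$. Its coefficients therefore obey the same bound.
\end{proof}

\section{Open problems}

The threshold $\alpha_\ell$ is exact for the class \eqref{eq:pred}, but we have not located the threshold of any single non-affine predicate. Our results only confine the loss of surjectivity to $[\alpha_\ell,\alpha_k]$. It would be interesting to know whether, for XOR-AND, surjectivity and the uniform estimate of Theorem \ref{thm:main} fail at the same rate.

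Our proof needs three linear inputs. The conditions of \cite{BQ} ask only that the predicate be balanced and uncorrelated with any one or two inputs. For such a predicate, does the bound $\max_yZ(y)\le2^{n-m+o(n)}$ at some rate imply the conclusion of Theorem \ref{thm:main} at all smaller rates?

Lastly, Theorem \ref{thm:main} makes inversion a total search problem for a typical hypergraph, but its proof finds no pre-image. We do not know up to what rate surjectivity can be certified in polynomial time.

\appendix

\section{Continuing the count analytically}\label{sec:cont}

Here we derive Theorem \ref{thm:main} from Lemma \ref{lem:coef}. We first check that small sets of output bits are unbiased. This unique-neighbour argument is standard for local generators \cite{MST,ABR}.

\begin{lemma}\label{lem:small}
Let $\chi$ have $\ell\ge3$ linear inputs and let $m\le n$. There is $\delta\in(0,1)$ such that w.h.p.\ $\E_x\prod_{e\in J}s_e^y(x)=0$ for every $y$ and every $J\subseteq[m]$ with $1\le|J|\le2\delta n$.
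\end{lemma}

\begin{proof}
Let $|J|=t$. Suppose that some variable occupies a linear slot of $J$ and no other slot of $J$. Flipping it changes the sign of the product, so the expectation is zero.

Otherwise, reveal the $kt$ slots in order, and call a slot a \emph{repeat} if its variable has already appeared. A variable occupying $a\ge2$ slots causes $a-1\ge a/2$ repeats. Every linear slot holds such a variable, so there are at least $3t/2$ repeats. Each slot is a repeat with conditional probability at most $kt/(n-k)\le2kt/n$. For $\delta\le1/(4k)$, the probability that some $J$ is of this second kind is therefore at most
\[
\sum_{1\le t\le2\delta n}\binom mt2^{kt}\Big(\frac{2kt}n\Big)^{3t/2}
\le\sum_{1\le t\le2\delta n}\Big(C_k\sqrt{t/n}\Big)^t,\qquad C_k=e\,2^k(2k)^{3/2}.
\]
If also $C_k\sqrt{2\delta}\le1/2$, this tends to $0$ by dominated convergence.
\end{proof}

The Chebyshev expansion below is Bernstein's argument for separately analytic functions \cite{Be}. Controlling a partition function at $1$ through its Taylor series at $0$ is in the spirit of Barvinok's method \cite{Ba}, although we need no zero-free region.

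\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Case 1: $\chi$ is affine.} Then $\chi$ is the parity of $\ell'\ge\ell$ inputs, up to a constant. Theorem \ref{thm:upper} and part 2 of Theorem \ref{thm:xor} give $\phi_{\ell'}\le\phi_\ell$ at every rate, and hence $\alpha_{\ell'}\ge\alpha_\ell$. So w.h.p.\ $f$ is an affine map of rank $m$, and $Z(y)=2^{n-m}$ for all $y$.

\emph{Case 2: $\chi$ is not affine.} Take $\delta$ from Lemma \ref{lem:small}, and apply Lemma \ref{lem:coef} with this $\delta$. Assume that the conclusions of both lemmas hold. Fix any $y$, and put
\[
q(z)=P_y(z,\dots,z)-1=\sum_{\emptyset\ne J\subseteq[m]}z^{|J\setminus M_0|}\ \E_x\prod_{e\in J}s_e^y(x).
\]
We must bound $|q(1)|$. Only sets with $|J|>2\delta n$ contribute to the sum, and $|M_0|\le\delta n$. So $q$ vanishes to order at least $\delta n$ at $0$.

Next we bound $q$ on a fixed neighbourhood of $[-1,1]$. Let $T_j$ be the Chebyshev polynomials of the first kind, and expand
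\[
P_y(z_1,\dots,z_K)=\sum_{\mathbf j\in\{0,\dots,m\}^K}a_{\mathbf j}\,T_{j_1}(z_1)\cdots T_{j_K}(z_K).
\]
If $\mu$ is the arcsine probability measure on $[-1,1]$, orthogonality gives
\[
|a_{\mathbf j}|\le2^K\Big|\int P_y(z_1,\dots,z_K)\prod_{i=1}^KT_{j_i}(z_i)\,d\mu^{\otimes K}\Big| .
\]
Choose $i$ for which $j_i$ is largest, and integrate over $z_i$ first. The integral $\int z^dT_j\,d\mu$ is zero for $d<j$, and it always has modulus at most $1$. Since $|T_j|\le1$ on $[-1,1]$, Lemma \ref{lem:coef} yields
\[
|a_{\mathbf j}|\le2^K(m+1)\Lambda^2R^{-j_i}\le2^K(m+1)\Lambda^2\lambda^{-(j_1+\dots+j_K)},\qquad\lambda=R^{1/K}>1.
\]
Let $\mathcal E=\{(w+w^{-1})/2:1\le|w|<\lambda\}$. This is the interior of an ellipse. It contains $[-1,1]$ and does not depend on $n$ or $y$. For $z=(w+w^{-1})/2\in\mathcal E$ we have $|T_j(z)|=|w^j+w^{-j}|/2\le\lambda^j$. Therefore
\[
\sup_{\mathcal E}|q|\le1+2^K(m+1)^{K+1}\Lambda^2=2^{O(n/\log n)}.
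\]

Let $\Psi$ be a conformal map of $\mathcal E$ onto the open unit disc with $\Psi(0)=0$, and let $\kappa=|\Psi(1)|<1$. The function $q\circ\Psi^{-1}$ also vanishes to order at least $\delta n$ at $0$. By Schwarz's lemma,
\[
\left|\frac{Z(y)}{2^{n-m}}-1\right|=|q(1)|\le2^{O(n/\log n)}\,\kappa^{\delta n}.
\]
This bound is uniform in $y$, so the theorem holds with $c=\frac\delta2\ln(1/\kappa)$.
\end{proof}

\section{Proof of Theorem \ref{thm:limits}}\label{sec:limits}

We return to the original model, in which the variables of an edge are distinct.

\begin{proof}[Proof of part 1]
Let the $2$-core of the $k$-uniform hypergraph have $n_*$ vertices and $m_*$ edges. The output bits on the core are functions of $n_*$ input bits, so the image has size at most $2^{n_*+m-m_*}$. By part 3 of Theorem \ref{thm:xor}, w.h.p.\ $m_*-n_*=\Omega(n)$.
\end{proof}

\begin{proof}[Proof of part 2]
By Theorem \ref{thm:xor} there is $\eta>0$, independent of $r$, such that w.h.p.\ $A$ has rank at most $m-2\eta n$. Let $H$ be the binary entropy function, and choose $\beta\in(0,1/2)$ with $\alpha H(\beta)<\eta$ and $H(\beta)<\alpha/2$.

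Suppose that $x$ has at least $\beta n$ zeros. The bits of $g(x)$ are independent, and each equals $1$ with probability at most $(1-\beta)^r$. So $g(x)$ has weight at least $\beta m$ with probability at most $2^m(1-\beta)^{r\beta m}$, which is below $4^{-n}$ once $r$ is large. By a union bound, w.h.p.\ $g(x)$ has weight less than $\beta m$ for all such $x$. There are at most $2^{H(\beta)n}$ other inputs. The image of $f=A+g$ therefore has size at most
\[
2^{m-2\eta n}\,2^{H(\beta)m}+2^{H(\beta)n}=2^{m-\Omega(n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 3]
Take $\ell$ in \eqref{eq:pred} as large as possible. Then for each $i>\ell$, some setting of the other inputs makes $\chi$ insensitive to input $i$. Since $Q$ is not constant, the total influence $I=\sum_i\pp_u[\chi(u)\ne\chi(u+\mathbf e_i)]$ exceeds $\ell$.

\emph{A large pre-image set.} Say that two variables are adjacent if they share an edge, and let $X$ be the set of variables that occupy no linear slot. Call $v\in X$ \emph{clean} if no other member of $X$ is within distance two of $v$, and the edges containing $v$ meet only in $v$.

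The hypergraph converges locally, in probability, to the tree in which each variable has an independent Poisson$(\alpha)$ number of child edges for each of the $k$ positions. The root lies in $X$ with probability $e^{-\ell\alpha}$. Given this, the expected number of other members of $X$ within distance two is at most $(k^2\alpha+k^4\alpha^2)e^{-\ell\alpha}$. So for large $\alpha$, w.h.p.\ there are at least $\frac12e^{-\ell\alpha}n$ clean variables.

In each edge containing a clean variable $v$, set the other $k-1$ variables so that the output does not depend on $v$. These $(k-1)$-sets are pairwise disjoint and contain no clean variable, so the choices are consistent. Extend them to an input $x$. Changing the clean variables in any way leaves $f(x)$ unchanged. Hence
\begin{equation}\label{eq:big}
\ln Z(f(x))\ge\tfrac{\ln2}2\,e^{-\ell\alpha}n .
\end{equation}

\emph{A small pre-image set.} Fix $x'$ of weight $\lfloor n/2\rfloor$, and choose $t_0\in(0,1/4)$ with $I':=I-k^2t_0>\ell$. For $d\in\F_2^n$ of weight $tn$, let $\pi(d)$ be the probability that a random edge gives different outputs on $x'$ and $x'+d$. Then $\pp[f(x'+d)=f(x')]\le e^{-m\pi(d)}$.

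If $t\le t_0$, consider the event that exactly one slot meets the support of $d$ and that $\chi$ is sensitive to this slot. It gives $\pi(d)\ge t(I-k^2t)-O(1/n)\ge I't-O(1/n)$. The expected number of pre-images of $f(x')$ within distance $t_0n$ of $x'$ is therefore at most
\[
O(1)\sum_j\binom nje^{-I'jm/n}\le\exp\big(e^{-I'\alpha}n+o(n)\big).
\]

If $t_0<t<1-t_0$, reveal one linear slot last. Whether the two outputs differ is then decided by whether this slot meets the support of $d$. So $\pi(d)\ge t_0-o(1)$.

Finally let $t\ge1-t_0$. If $\chi$ is unchanged by complementing all of its inputs, then the pre-images in this range are the complements of those in the first range. Otherwise $\chi(u)\ne\chi(\bar u)$ for some $u$. With probability at least $4^{-k}-o(1)$, an edge lies inside the support of $d$ and reads $u$ from $x'$, and so $\pi(d)\ge4^{-k}-o(1)$.

For large $\alpha$, the vectors $d$ with $\pi(d)\ge\min(t_0,4^{-k})-o(1)$ contribute $o(1)$ pre-images in expectation, since there are at most $2^n$ of them. By Markov's inequality, w.h.p.
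\[
\ln Z(f(x'))\le e^{-I'\alpha}n+o(n).
\]
As $I'>\ell$, for all large $\alpha$ this is smaller than the bound \eqref{eq:big} by $\Omega(n)$.
\end{proof}

\end{document}
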